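# Optimal Sample Complexity of the Superset Label Learning Problem at Every Ambiguity Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

In superset label learning, each training instance comes with a set of candidate labels, and any particular wrong label is a candidate with probability at most $\gamma$, the *ambiguity degree*. Liu and Dietterich (2014) bounded the sample complexity of this problem through the Natarajan dimension. We determine it up to universal constants, for every nondegenerate hypothesis space and every $\gamma\in[0,1)$. It is the supervised sample complexity divided by $1-\gamma$, plus a counting term divided by $\log(1/\gamma)$. With $L$ labels, the worst-case price of ambiguity is therefore a factor $\Theta(1+\log L/\log(1/\gamma))$. The same sample size suffices without realizability and with supersets that may miss the true label, up to a noise level that is optimal within a constant factor. We also sharpen the bound for empirical risk minimization.

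## 1. Introduction

A multiclass learner is normally told the label of each training instance. In the superset label learning (SLL) problem, also called partial label learning, it receives a set in which the true label is mixed with *distractor labels*. Its classifier is still judged by the ordinary classification error.

The standard assumption is that no particular distractor appears with probability above $\gamma<1$. Suppose there are $L$ labels, and the target lies in a hypothesis space of Natarajan dimension $d_N$. Liu and Dietterich (2014, Theorem 3.1) proved that empirical risk minimization (ERM) reaches error $\epsilon$ with probability $1-\delta$ from

$$O\left(\frac{1}{(1-\gamma)\epsilon}\left(d_N\log\frac{d_NL}{(1-\gamma)\epsilon}+\log\frac1\delta\right)\right)\tag{1}$$

examples. This bound has the same order throughout $0\le\gamma\le1/2$, so it cannot tell whether rare distractors cost less than frequent ones. It also requires noiseless data.

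In this paper, we show that the optimal sample complexity is

$$\Theta\left(\frac{d+\log(1/\delta)}{(1-\gamma)\epsilon}+\frac{\Lambda+\Lambda^\circ/\epsilon}{\log(1/\gamma)}\right).$$

Here $d$ is the DS dimension, $e^{\Lambda}$ is the largest number of labelings of $d$ instances, and $e^{\Lambda^\circ}$ is the same count once the label of one instance has been fixed. The lower bound holds for each nondegenerate hypothesis space separately, and no logarithmic factor is hidden.

The first term is the cost of labels that are simply withheld. The second is the cost of finding the true label among distractors, and it fades as $\gamma\to0$. For example, uniformly drawn supersets of size $L^{0.99}$ are as useful as exact labels, up to a constant factor, whatever the hypothesis space.

Our learner works in rounds. It labels a fresh sample with the hypothesis that fits the supersets while staying closest to the current classifier. It then trains a new classifier on these partly wrong labels. Each round reduces the error by a constant factor, until the error reaches the level allowed by the sample size.

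The optimal learner may return a classifier outside the hypothesis space, which is unavoidable even at $\gamma=0$ (Daniely & Shalev-Shwartz, 2014). For ERM itself, we remove both $d_N$ and $1/(1-\gamma)$ from the logarithm in (1).

## 2. Related Work

The ambiguity degree is due to Cour, Sapp, and Taskar (2011). Besides proving (1), Liu and Dietterich (2014) reduced SLL to a binary problem. The binary class has VC dimension $O(d_N\log L)$ (Ben-David et al., 1995), so this reduction replaces the first summand inside (1) by $d_N\log L\cdot\log\frac{1}{(1-\gamma)\epsilon}$. They left the agnostic case and noisy supersets open. Wang, Ning, and Roth (2020) treated general indirect supervision, at a slower rate. Hutton, Melrod, and Shao (2026) studied a different model, in which the learner chooses label sets to query.

In supervised learning, the DS dimension of Daniely and Shalev-Shwartz (2014) characterizes learnability (Brukhim et al., 2022). Building on Hanneke et al. (2026), Pabbaraju (2026) proved an upper bound of order $(d+\log(1/\delta))/\epsilon$, matching the lower bound of Hanneke, Moran, and Zhang (2024). This is the noiseless case $\gamma=0$ of our theorem, and we use Pabbaraju's density inequality in the proof. For noisy multiclass labels, Li et al. (2026) obtained excess error bounds that are optimal up to logarithms. We need a bound without logarithms but can afford a constant factor on the best error, and we prove one in Section 4.1.

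Several of our techniques have earlier sources. Prediction by orienting a one-inclusion graph is due to Haussler, Littlestone, and Warmuth (1994). Orientations that account for the distance to the hypothesis space appear in Long (1999), Asilis et al. (2024), and Mathiasen, Qian, and Zhivotovskiy (2026). The martingale argument in Lemma 4.5 follows Aden-Ali et al. (2023). The idea of removing logarithms by working inside the error region of an earlier classifier comes from Simon (2015) and Hanneke (2016).

## 3. Superset Label Learning Problem with Bounded Ambiguity

Let $\mathcal X$ be the instance space, let $\mathcal Y=\{1,\dots,L\}$ with $L\ge2$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. Triples $(x,y,s)$ with $s\subseteq\mathcal Y$ are drawn independently from a distribution $\mathcal D$, and the learner sees only $(x,s)$. The error of a classifier is $Err_{\mathcal D}(f)=Pr(f(x)\ne y)$. We make the usual measurability assumptions, which hold automatically for countable $\mathcal X$. Logarithms are natural, and $c,C$ denote positive universal constants that may change between occurrences.

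We call $\mathcal D$ *$(\gamma,\eta)$-admissible* if both of the following hold.

- Almost surely, $Pr(\ell\in s\mid x,y)\le\gamma$ for every $\ell\ne y$.
- Some $h^\star\in\mathcal H$ satisfies $Pr(h^\star(x)\ne y\text{ or }y\notin s)\le\eta$.

The setting of Liu and Dietterich is $\eta=0$. Write

$$\kappa=1-\gamma,\qquad\tau=\log(1/\gamma),$$

with $1/\tau=0$ when $\gamma=0$. Then $1/\tau\le1/\kappa\le1+1/\tau$.

The *sample complexity* $n^*(\gamma,\eta,\epsilon,\delta)$ is the least $n$ for which some learner, possibly randomized, uses $n$ examples and has error at most $\epsilon$ with probability at least $1-\delta$ under every admissible distribution.

A *line* of $\mathcal Y^m$ in direction $i$ is a set of $L$ vectors that agree outside coordinate $i$. A nonempty set is a *pseudo-cube* if every line that meets it does so in at least two points. For $V\subseteq\mathcal Y^m$, let $DS(V)$ be the largest size of a coordinate set $I$ such that the projection $V|I$ contains a pseudo-cube.

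For $\mathbf x\in\mathcal X^m$, with repetitions allowed, let $\mathcal H|\mathbf x$ be the set of labelings of $\mathbf x$ by $\mathcal H$. Put $\Pi_{\mathcal H}(m)=\max_{\mathbf x}\big|\mathcal H|\mathbf x\big|$ and $\mathcal H_{x,\ell}=\{h\in\mathcal H:h(x)=\ell\}$. Our parameters are

$$d=\sup_{\mathbf x}DS(\mathcal H|\mathbf x),\qquad\Lambda=\log\Pi_{\mathcal H}(d),\qquad\Lambda^\circ=\max_{x,\ell}\,\log\Pi_{\mathcal H_{x,\ell}}(d).$$

A pseudo-cube in $\mathcal Y^d$ has at least $2^d$ points, so $d\log2\le\Lambda\le d\log L$. Also $\Lambda^\circ\le\Lambda$. We call $\mathcal H$ *nondegenerate* if two of its hypotheses agree on some instance and disagree on another. This implies $d\ge1$.

We use two standard facts. First, let $\xi_j\in[0,1]$ be a finite adapted sequence with conditional means $\mu_j$. For $t>0$, each of

$$\sum_j\xi_j\le2\sum_j\mu_j+t,\qquad\qquad\sum_j\mu_j\le2\sum_j\xi_j+2t\tag{2}$$

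holds with probability at least $1-e^{-t}$. This follows from Markov's inequality, because the conditional means of $e^{\xi_j-2\mu_j}$ and $e^{\mu_j/2-\xi_j}$ are at most one.

Second, Haussler and Long (1995) proved that $\Pi_{\mathcal H}(m)\le\sum_{i\le d_N}\binom mi\binom L2^i$. For $0<\rho\le1$ this is at most $(L^2/\rho)^{d_N}(1+\rho)^m$, so

$$\log\Pi_{\mathcal H}(m)\le2d_N\log L+d_N\log(1/\rho)+\rho m.\tag{3}$$

### 3.1. The optimal sample complexity

**Theorem 3.1** *There are universal constants $c,C>0$ with the following property. Suppose $\mathcal H$ is nondegenerate with DS dimension $d<\infty$, and let $0\le\gamma<1$ and $0<\epsilon,\delta\le1/8$. Define*

$$n_0=\frac{d+\log(1/\delta)}{\kappa\epsilon}+\frac1\tau\left(\Lambda+\frac{\Lambda^\circ}{\epsilon}\right).$$

*(a) If $0\le\eta\le c\kappa\epsilon$, then $c\,n_0\le n^*(\gamma,\eta,\epsilon,\delta)\le C\,n_0$. For $\eta=0$, the upper bound is attained by a learner that is not given $\gamma$, $\epsilon$ or $\delta$.*

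*(b) If $\eta>\kappa\epsilon$, then $n^*(\gamma,\eta,\epsilon,\delta)=\infty$.*

Section 4 proves the upper bound, and Section 5 proves the lower bounds. We first compare the theorem with (1) and with supervised learning.

**Corollary 3.2** *Under the assumptions of Theorem 3.1(a),*

$$n^*(\gamma,\eta,\epsilon,\delta)\le C\,\frac{d_N\log L+\log(1/\delta)}{\kappa\epsilon}$$

*and*

$$n^*(\gamma,\eta,\epsilon,\delta)\le C\left(1+\frac{\log L}{\tau}\right)n^*(0,0,\epsilon,\delta).$$

*For every $L$, $\gamma$ and $\epsilon$, the factor in the second bound is attained up to a constant.*

**Proof** Take $m=d$ and $\rho=1/3$ in (3). Since $d/3\le\Lambda/2$, we get $d\log2\le\Lambda\le Cd_N\log L$, which gives the first bound. The second follows from $\Lambda^\circ\le\Lambda\le d\log L$ and $1/\kappa\le1+1/\tau$. For tightness, take $\delta=1/8$ and the space of all functions on $d\ge2$ instances, for which $\Lambda^\circ=(d-1)\log L$. ∎

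**Remark** No single parameter of $\mathcal H$, taken up to constant factors, accounts for all $\gamma$. Fix $\delta$, and compare all binary functions on $m\ge2$ instances with all functions from two instances to $2^m$ labels. Both have $\Lambda,\Lambda^\circ=\Theta(m)$, and both need $\Theta(m/\epsilon)$ examples at $\gamma=1/2$. At $\gamma=2^{-m}$, the first still needs $\Theta(m/\epsilon)$, while the second needs only $\Theta(1/\epsilon)$.

### 3.2. Detecting errors, and a sharper bound for ERM

A hypothesis makes a *superset error* on $(x,s)$ if $h(x)\notin s$. An ERM hypothesis minimizes the number of superset errors on the training set.

**Theorem 3.3** *Suppose $1\le d_N<\infty$, $\mathcal D$ is $(\gamma,0)$-admissible with $\gamma<1$, and $\epsilon,\delta\in(0,1)$. If*

$$n\ge C\,\frac{d_N\log(L/\epsilon)+\log(1/\delta)}{\kappa\epsilon},$$

*then with probability at least $1-\delta$ every ERM hypothesis has error at most $\epsilon$.*

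We prepare three lemmas, which also serve in Section 4. For $d'\ge1$ and $\Lambda'\ge0$, say that $\mathcal H$ has *growth* $(d',\Lambda')$ if

$$\log\Pi_{\mathcal H}(m)\le\Lambda'+d'\log(1/\rho)+\rho m\qquad\text{for all }m\ge0,\ 0<\rho\le1.$$

By (3), $\mathcal H$ has growth $(d_N,2d_N\log L)$. The spanning argument of Hanneke et al. (2026) gives a second estimate.

**Lemma 3.4** *If $\mathcal H$ has DS dimension at most $d$, where $d\ge1$, then it has growth $(d,\log\Pi_{\mathcal H}(d))$.*

**Proof** Let $V\subseteq\mathcal Y^m$ have $DS(V)\le d$. We claim that every real function on $V$ is a sum of functions that each depend on at most $d$ coordinates.

We use induction on $m+|V|$. The claim is clear if $m\le d$ or $V$ is empty. Otherwise $V$ is not a pseudo-cube, so some $v\in V$ is alone on its line in some direction $i$. On $V$, the indicator of $v$ is then a function of the coordinates other than $i$. It has the required form, by the claim for that projection. By the claim for $V\setminus\{v\}$, any function on $V$ differs from one of the required form by a multiple of this indicator. This completes the induction.

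Comparing dimensions gives $|V|\le\sum_{|I|=d}\big|V|I\big|$ for $m\ge d$. Thus $\Pi_{\mathcal H}(m)\le\binom md\Pi_{\mathcal H}(d)\le\rho^{-d}e^{\rho m}\Pi_{\mathcal H}(d)$. For $m<d$, use $\Pi_{\mathcal H}(m)\le\Pi_{\mathcal H}(d)$. ∎

The next lemma is a form of the classical swapping argument.

**Lemma 3.5** *Let $u_1,\dots,u_m$ be independent, and let $u'_1,\dots,u'_m$ be an independent copy. Let $\Phi$ be a family of $\{0,1\}$-valued functions, with $M$ distinct restrictions to these $2m$ points. Then*

$$E\exp\Big(\sup_{\phi\in\Phi}\sum_i\big(\tfrac13E\phi(u_i)-\phi(u_i)\big)\Big)\le E\,M.$$

**Proof** By Jensen's inequality, the left side is at most $E\sup_\phi\prod_i\exp(\phi(u'_i)/3-\phi(u_i))$. Fix the $2m$ points and swap each pair independently with probability $1/2$, which preserves the joint law. For one restriction, each factor has mean $1$, $e^{-2/3}$ or $(e^{1/3}+e^{-1})/2$. All three are at most one. Now sum over the $M$ restrictions. ∎

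For a set $A$ of indices, write

$$e_A(h)=|\{i\in A:h(x_i)\ne y_i\}|,\qquad\sigma_A(h)=|\{i\in A:h(x_i)\notin s_i\}|.$$

We omit the subscript when $A$ is the whole sample.

**Lemma 3.6** *Suppose $\mathcal H$ has growth $(d',\Lambda')$. Fix $(x_i,y_i)_{i\in A}$ with $|A|=a$. Let the sets $s_i$ be independent, with $Pr(\ell\in s_i)\le\gamma$ for $\ell\ne y_i$. For $0<\rho\le1$ and $t\ge1$, with probability at least $1-e^{-t}$, every $h\in\mathcal H$ satisfies*

$$e_A(h)\le\rho a+\frac3\kappa\sigma_A(h)+C\left(\frac{d'\log(2/\rho)+t}{\kappa}+\frac{\Lambda'}{\tau}\right).$$

**Proof** We may assume $a\ge1$. If $\gamma=0$, then $e_A\le\sigma_A$ almost surely.

*Case $0<\gamma\le1/2$.* Put $\beta=\log(1+\gamma^{-1/2})$. If $h(x_i)\ne y_i$, then

$$E\,e^{-\beta\,\mathbb I(h(x_i)\notin s_i)}\le\gamma+(1-\gamma)e^{-\beta}=\sqrt\gamma.$$

Hence $E\exp(\tau e_A(h)/2-\beta\sigma_A(h))\le1$. By a union bound over labelings, with probability at least $1-e^{-t}$ every $h$ satisfies

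$$e_A(h)\le\frac{2\beta}\tau\sigma_A(h)+\frac2\tau\left(\Lambda'+d'\log\frac3\rho+\frac{\rho a}3+t\right).$$

Since $\tau\ge\log2$ and $\beta\le\log2+\tau/2$, both $2\beta/\tau$ and $2/\tau$ are at most $3$. The claim follows.

*Case $\gamma>1/2$.* Now $1/\kappa\le2/\tau$. A direct union bound would lose a factor $\log(1/\kappa)$, so we pass through a net. Put $r=\rho/13$. Let $\mathcal N$ be a maximal set of labelings of $(x_i)_{i\in A}$ by $\mathcal H$ whose pairwise Hamming distances exceed $ra$.

We bound $|\mathcal N|$ as in Dudley (1978). Draw $m=\lceil(2/r)\log|\mathcal N|\rceil$ indices independently and uniformly from $A$. Two members of $\mathcal N$ agree on all of them with probability at most $|\mathcal N|^{-2}$. Some draw therefore separates all pairs, and $|\mathcal N|\le\Pi_{\mathcal H}(m)$. The growth bound with parameter $r/4$ yields

$$\log|\mathcal N|\le2\Lambda'+2d'\log(4/r)+1.\tag{4}$$

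Fix $g\in\mathcal N$ and let $G=\{i\in A:g_i\ne y_i\}$. The events $g_i\notin s_i$, for $i\in G$, are independent and have probability at least $\kappa$. Thinning them gives a set $R\subseteq G$ that contains each index independently with probability exactly $\kappa$, and on which $g_i\notin s_i$. With $G_h=\{i\in G:h(x_i)=g_i\}$, we have $\sigma_A(h)\ge|R\cap G_h|$.

Apply Lemma 3.5 to $u_i=(i,\mathbb I(i\in R))$, $i\in G$, and the functions $\phi_h(i,b)=b\,\mathbb I(h(x_i)=g_i)$. If $R'$ is the independent copy of $R$, then $M\le\Pi_{\mathcal H}(|R|+|R'|)$. Using $e^r-1\le2r$,

$$E\exp\Big(\max_h\big(\tfrac\kappa3|G_h|-|R\cap G_h|\big)\Big)\le e^{\Lambda'}r^{-d'}E\,e^{r(|R|+|R'|)}\le e^{\Lambda'}r^{-d'}e^{4\kappa ra}.$$

Thus, with probability at least $1-e^{-t}$, for all $g\in\mathcal N$ and all $h$,

$$|G_h|\le12ra+\frac3\kappa\left(\sigma_A(h)+\Lambda'+d'\log\frac1r+\log|\mathcal N|+t\right).$$

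Every $h$ is within distance $ra$ of some $g\in\mathcal N$, and for that $g$ we have $e_A(h)\le|G_h|+ra$. Substituting (4) finishes the proof. ∎

**Proof of Theorem 3.3.** Take $(d',\Lambda')=(d_N,2d_N\log L)$, $\rho=\epsilon/18$ and $t=\log(3/\delta)$. Apply Lemma 3.5 to the classification loss. With probability at least $1-e^{-t}$, every $h$ satisfies

$$n\,Err_{\mathcal D}(h)\le3\big(e(h)+\Lambda'+d'\log(1/\rho)+2\rho n+t\big).$$

Almost surely, every ERM hypothesis has $\sigma(h)=0$. Apply Lemma 3.6 to the whole sample, conditionally on the pairs $(x_i,y_i)$. With total probability at least $1-\delta$, every ERM hypothesis satisfies

$$Err_{\mathcal D}(h)\le9\rho+C\,\frac{\Lambda'+d'\log(2/\rho)+t}{\kappa n}\le\epsilon.\qquad∎$$

## 4. An Optimal Learner

Most of this section proves the following bound. The refinement from $\Lambda$ to $\Lambda^\circ$ comes at the end.

**Theorem 4.1** *Suppose $\mathcal H$ has DS dimension at most $d$, where $d\ge1$, and $\log\Pi_{\mathcal H}(d)\le\Lambda$. For each $\gamma<1$ there is a learner with the following guarantee. For every $(\gamma,\eta)$-admissible $\mathcal D$, every $n\ge1$ and every $\delta\in(0,1)$, its output $f$ on $n$ examples satisfies*

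$$Err_{\mathcal D}(f)\le C\left(\frac\eta\kappa+\frac{d+\log(1/\delta)}{\kappa n}+\frac{\Lambda}{\tau n}\right)$$

*with probability at least $1-\delta$. For $\eta=0$, one learner works for all $\gamma$.*

### 4.1. A supervised learner that tolerates wrong labels

For $W\subseteq\mathcal Y^m$, let $\mathrm{ex}(W)$ be the sum of $|W\cap\lambda|-1$ over all lines $\lambda$ that meet $W$. Pabbaraju (2026, Theorem 1, with list size one) proved that

$$\mathrm{ex}(W)\le DS(W)\,|W|.\tag{5}$$

A *guessing rule* selects one point on each line of $\mathcal Y^m$. In other words, it guesses any one coordinate from the others. It *misses* $w$ in direction $i$ if it does not select $w$ on the line through $w$ in that direction. The following matching argument is standard.

**Lemma 4.2** *Let $b$ be a nonnegative integer function on $W$ such that $\mathrm{ex}(W')\le\sum_{w\in W'}b(w)$ for all $W'\subseteq W$. Then some guessing rule misses each $w\in W$ in at most $b(w)$ directions.*

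**Proof** The number of lines meeting $W'$ is $m|W'|-\mathrm{ex}(W')\ge\sum_{w\in W'}(m-b(w))$. By Hall's theorem, each $w$ with $b(w)<m$ can be assigned $m-b(w)$ of its lines, with no line assigned twice. Select $w$ on those lines. ∎

To handle wrong labels, we show that changing $k$ coordinates has only a linear effect on the DS dimension.

**Lemma 4.3** *Let $V\subseteq\mathcal Y^m$ be nonempty with $DS(V)\le d$, where $d\ge1$. Let $V_k$ be the set of vectors within Hamming distance $k$ of $V$. Then $DS(V_k)\le62(d+k)$.*

**Proof** Projection increases neither distances nor the DS dimension. We may therefore assume that $V_k$ contains a pseudo-cube $W$ on all $m$ coordinates, and bound $m$. We may also assume $m\ge d+k$ and $k\ge1$.

Draw $w$ uniformly from $W$, and reveal its coordinates in an independent, uniformly random order. A forecaster guesses each coordinate just before it is revealed. Given all other coordinates, $w_i$ is uniform on at least two values. Every forecaster thus makes at least $m/2$ mistakes in expectation.

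For each coordinate set $I$, (5) and Lemma 4.2 provide a rule that misses each member of $V|I$ in at most $d$ directions. Define an expert for every set $T$ of $k$ coordinates. On $T$ it guesses arbitrarily. On $i\notin T$ it uses the rule for the set $I$ consisting of $i$ and the revealed coordinates outside $T$.

Fix $w$, and choose $T$ so that $w$ agrees with a member of $V$ outside $T$. Given the set of the first $j$ coordinates revealed outside $T$, the last of them is uniform in that set. The expert errs on it with probability at most $\min(1,d/j)$. Its expected number of mistakes is therefore at most $k+d\log(em/d)$.

With $M$ experts, randomized weighted majority with multiplier $1/e$ makes at most $2(m_0+\log M)$ mistakes in expectation, where $m_0$ is the number made by the best expert (Littlestone & Warmuth, 1994). Here $M=\binom mk$, so

$$\frac m2\le2\left(k+d\log\frac{em}d+k\log\frac{em}k\right)\le6(d+k)\log\frac{em}{d+k}.$$

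The ratio $u=m/(d+k)$ satisfies $u\le12(1+\log u)$, which forces $u<62$. ∎

**Lemma 4.4** *For $V$ as in Lemma 4.3, some guessing rule misses every $w\in\mathcal Y^m$ in at most $186\,(d+\mathrm{dist}(w,V))$ directions.*

**Proof** Let $W\subseteq\mathcal Y^m$, and let $W_j$ consist of its points at distance exactly $j$ from $V$. The distance varies by at most one along a line. Each line therefore meets $W$ within $W_j\cup W_{j+1}$ for some $j$. By (5) and Lemma 4.3,

$$\begin{aligned}\mathrm{ex}(W)&\le\sum_{j\ge0}\mathrm{ex}(W_j\cup W_{j+1})\le\sum_{j\ge0}62(d+j+1)\big(|W_j|+|W_{j+1}|\big)\\&\le\sum_{j\ge0}186(d+j)|W_j|.\end{aligned}$$

Now apply Lemma 4.2 to $\mathcal Y^m$. ∎

**Lemma 4.5** *There are a universal constant $K\ge1$ and a deterministic supervised learner $\mathcal B$ with the following property. For every distribution $Q$ on $\mathcal X\times\mathcal Y$, every $h\in\mathcal H$ and every $t>0$, a sample $S\sim Q^n$ satisfies*

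$$n\,Err_Q(\mathcal B(S))\le K\big(n\,Err_Q(h)+d+t\big)$$

*with probability at least $1-3e^{-t}$.*

**Proof** Fix a rule from Lemma 4.4 for each set of the form $\mathcal H|\mathbf x$. Given a labeled sequence $S$ and an instance $x$, arrange all their instances in a uniformly random order $\mathbf x$. Let $p(\ell\mid S,x)$ be the probability that the rule for $\mathcal H|\mathbf x$ guesses $\ell$ at the position of $x$. This quantity is symmetric in $S$.

Consider a labeled sequence $S$ on which $h$ makes at most $k$ errors, and let $S_{-i}$ omit example $i$. Averaging Lemma 4.4 over the orders gives

$$\sum_i\big(1-p(y_i\mid S_{-i},x_i)\big)\le186(d+k).\tag{6}$$

In the rest of the proof, sums range over $n/2<j\le n$, and $S_{<j}$ denotes the first $j-1$ examples. The learner $\mathcal B$ predicts a label maximizing $\sum_jp(\ell\mid S_{<j},x)$. Put

$$\xi_j=1-p(y_j\mid S_{<j},x_j),\qquad\mu_j=E[\xi_j\mid S_{<j}].$$

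When $\mathcal B$ errs, the true label receives at most half of the total weight. Hence $n\,Err_Q(\mathcal B(S))\le4\sum_j\mu_j$. By (2), $\sum_j\mu_j\le2\sum_j\xi_j+2t$ with probability at least $1-e^{-t}$.

Next we reverse time. Let $\mathcal G_j$ be generated by the multiset of the first $j$ examples together with the sequence of later examples. Then $\mathcal G_j\subseteq\mathcal G_{j-1}$, and $\xi_j$ is $\mathcal G_{j-1}$-measurable. Exchangeability and (6) give $E[\xi_j\mid\mathcal G_j]\le186(d+e(h))/j$, where $e(h)$ counts the errors of $h$ on the whole sample. Since $\sum_j1/j\le1$, two more applications of (2) give

$$\sum_j\xi_j\le372(d+e(h))+t,\qquad e(h)\le2n\,Err_Q(h)+t,$$

each with probability at least $1-e^{-t}$. Combining the three bounds proves the lemma with $K=6000$. ∎

### 4.2. One round of disambiguation and retraining

Fix an admissible $\mathcal D$ and a current classifier $f$, and put $\alpha=Err_{\mathcal D}(f)$. On a fresh sample of size $n$, let $\mathrm{dis}(h)$ count the instances on which $h$ and $f$ disagree.

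The *disambiguation step* chooses $\hat h\in\mathcal H$ minimizing $\mathrm{dis}(h)+(6/\kappa)\sigma(h)$, and assigns the labels $\hat y_i=\hat h(x_i)$. If $\eta=0$, it may instead choose an ERM hypothesis with the smallest value of $\mathrm{dis}$, which requires no knowledge of $\gamma$. Either choice satisfies, almost surely,

$$\mathrm{dis}(\hat h)+\frac6\kappa\sigma(\hat h)\le\mathrm{dis}(h^\star)+\frac6\kappa\sigma(h^\star).\tag{7}$$

**Lemma 4.6** *For $0<\rho\le1$ and $t\ge1$, with probability at least $1-3e^{-t}$, the number $k$ of wrong labels $\hat y_i$ satisfies*

$$k\le\rho n\alpha+C\left(\frac{n\eta+d\log(2/\rho)+t}\kappa+\frac\Lambda\tau\right).$$

**Proof** Let $A=\{i:f(x_i)\ne y_i\}$ and $a=|A|$. Let $b$ count the examples with $h^\star(x_i)\ne y_i$ or $y_i\notin s_i$.

The hypothesis $\hat h$ disagrees with $f$ wherever it is right inside $A$, and wherever it is wrong outside $A$. Therefore

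$$\mathrm{dis}(\hat h)\ge\big(a-e_A(\hat h)\big)+\big(k-e_A(\hat h)\big).$$

Also $\mathrm{dis}(h^\star)\le a+b$ and $\sigma(h^\star)\le b$. Substituting into (7) gives

$$k\le2e_A(\hat h)-\frac6\kappa\sigma_A(\hat h)+\frac{7b}\kappa.$$

Condition on the pairs $(x_i,y_i)$, which determine $A$. By Lemma 3.4, we can apply Lemma 3.6 with growth $(d,\Lambda)$ and parameter $\rho/4$. The terms in $\sigma_A(\hat h)$ cancel, leaving

$$k\le\frac{\rho a}2+\frac{7b}\kappa+C\left(\frac{d\log(2/\rho)+t}\kappa+\frac\Lambda\tau\right).$$

Finally, (2) gives $a\le2n\alpha+t$ and $b\le2n\eta+t$. Each of the three bounds fails with probability at most $e^{-t}$. ∎

The labels $\hat y_i$ depend on one another, so Lemma 4.5 does not apply to them directly. The *retraining step* deals with this. It takes two independent samples of size $n$, disambiguated separately. Put $\nu=1/(384K)$.

1. On the first sample, let $\Delta=\{i:\hat y_i\ne f(x_i)\}$.
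2. For each $T\subseteq\Delta$, replace $\hat y_i$ by $f(x_i)$ for $i\in T$, and run $\mathcal B$. Call the output $g_T$, and give it weight $\pi(T)=\nu^{|T|}(1-\nu)^{|\Delta|-|T|}$.
3. Return as $f'$ the classifier $g_T$ that minimizes $\log(1/\pi(T))$ plus its number of disagreements with the assigned labels of the second sample.

**Lemma 4.7** *Let $k$ and $k'$ be the numbers of wrongly assigned labels in the two samples. For $t\ge1$, with probability at least $1-7e^{-t}$,*

$$n\,Err_{\mathcal D}(f')\le\frac{n\alpha}8+C_1(n\eta+d+k+k'+t),$$

*where $C_1\ge1$ is a universal constant.*

**Proof** Let $S$ be the first sample with its true labels, and define $A$ and $a$ as before. With probability at least $1-e^{-t}$, we have $a\le2n\alpha+t$. For $U\subseteq A$, let $S^U$ be obtained by replacing $y_i$ with $f(x_i)$ on $U$. We first control $\mathcal B(S^U)$ for all $U$ at once.

Let $Q$ be the law obtained from $(x,y)\sim\mathcal D$ by replacing $y$ with $f(x)$ independently with probability $\nu$. Every classifier $g$ satisfies $|Err_Q(g)-Err_{\mathcal D}(g)|\le\nu\alpha$. If $U\subseteq A$ is drawn with probability $q(U)=\nu^{|U|}(1-\nu)^{a-|U|}$, then $S^U$ has law $Q^n$. Define

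$$Z(U)=\frac nK\,Err_Q(\mathcal B(S^U))-n\,Err_Q(h^\star)-d.$$

Integrating the tail bound of Lemma 4.5 gives

$$E_S\sum_{U\subseteq A}q(U)e^{Z(U)/2}\le1+\int_0^\infty\tfrac12e^{u/2}\cdot3e^{-u}\,du=4.$$

With probability at least $1-4e^{-t}$, the sum is at most $e^t$. On this event, every $U\subseteq A$ satisfies

$$Z(U)\le2t+2\log(1/q(U))\le2t+2|U|\log(1/\nu)+4\nu a.\tag{8}$$

Now take $T^\star=\{i\in\Delta:\hat y_i\ne y_i\}$. After the replacement on $T^\star$, every wrongly assigned label equals $f(x_i)$, and all other labels are true. The resulting sample is $S^U$ for $U=\{i\in A:\hat y_i\ne y_i\}$. We have $|U|\le k$, $|T^\star|\le k$ and $|\Delta|\le a+k$. Using (8) and $Err_Q(h^\star)\le\eta+\nu\alpha$, we obtain

$$\begin{aligned}n\,Err_{\mathcal D}(g_{T^\star})&\le10K\nu n\alpha+C(n\eta+d+k+t),\\ \log(1/\pi(T^\star))&\le k\log(1/\nu)+2\nu(a+k)\le4\nu n\alpha+C(k+t).\end{aligned}\tag{9}$$

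Condition on the first sample, including its supersets. This fixes $T^\star$, $\pi$ and every $g_T$, and the second sample is independent of them. Let $e'(g)$ count the errors of $g$ against the true labels of the second sample. The weights $\pi(T)$ sum to one. By (2) and a weighted union bound, with probability at least $1-2e^{-t}$,

$$n\,Err_{\mathcal D}(g_T)\le2e'(g_T)+2\log(1/\pi(T))+2t\quad\text{for all }T,$$

and $e'(g_{T^\star})\le2n\,Err_{\mathcal D}(g_{T^\star})+t$. The criterion in step 3 differs from $e'(g_T)+\log(1/\pi(T))$ by at most $k'$. Hence

$$n\,Err_{\mathcal D}(f')\le4n\,Err_{\mathcal D}(g_{T^\star})+2\log(1/\pi(T^\star))+4k'+4t.$$

By (9), the coefficient of $n\alpha$ is at most $48K\nu=1/8$. ∎

### 4.3. Combining the rounds

**Proof of Theorem 4.1.** Apply Lemma 4.6 to both samples with $\rho=1/(16C_1)$, and substitute into Lemma 4.7. A round with two samples of size $m$ then gives, with probability at least $1-13e^{-t}$,

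$$Err_{\mathcal D}(f')\le\frac14Err_{\mathcal D}(f)+C\left(\frac\eta\kappa+\frac{d+t}{\kappa m}+\frac\Lambda{\tau m}\right).\tag{10}$$

The theorem is trivial for $n<4$. Otherwise, let $J$ be the largest integer with $2^{J+2}-4\le n$, so that $2^J>n/8$. Start from any classifier, and run rounds $j=1,\dots,J$ on fresh samples with $m=2^j$.

In the analysis of round $j$, condition on the earlier rounds and take $t_j=\log(26/\delta)+J-j$. The failure probabilities sum to at most $\delta$. Iterating (10), the final error is at most

$$4^{-J}+C\sum_{i=0}^{J-1}\left(\frac{4^{-i}\eta}\kappa+\frac{2^{-i}}{2^J}\left(\frac{d+\log(26/\delta)+i}\kappa+\frac\Lambda\tau\right)\right).$$

Summing the series proves the bound. ∎

**Proof of the upper bound in Theorem 3.1.** Use three independent samples, each of size $n\ge Cn_0$, with $C$ sufficiently large and $c$ sufficiently small.

Run the learner of Theorem 4.1 on the first sample. With probability at least $1-\delta/3$, its output $f_0$ has error at most $1/16$. In that case $Pr(f_0(x)\ne h^\star(x))\le1/16+\eta\le1/8$.

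Let $\mathcal H'$ consist of the hypotheses that agree with $f_0$ on at least half of the instances of the second sample. By (2), with probability at least $1-\delta/3$, $h^\star$ has at most $n/4+\log(3/\delta)\le n/2$ disagreements. It then belongs to $\mathcal H'$.

Fix $\mathbf x\in\mathcal X^d$, and choose one representative in $\mathcal H'$ for each labeling in $\mathcal H'|\mathbf x$. By averaging, at least half of the representatives agree with $f_0$ on some common instance $x$ of the second sample. These all lie in $\mathcal H_{x,f_0(x)}$. Thus

$$\log\Pi_{\mathcal H'}(d)\le\Lambda^\circ+\log2.$$

Run the learner of Theorem 4.1 for $\mathcal H'$ on the third sample, or return $f_0$ if $\mathcal H'$ is empty. With total probability at least $1-\delta$, the error is at most

$$C\left(\frac\eta\kappa+\frac{d+\log(3/\delta)}{\kappa n}+\frac{\Lambda^\circ+\log2}{\tau n}\right)\le\epsilon.$$

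No step uses $\epsilon$ or $\delta$, and for $\eta=0$ no step uses $\gamma$. ∎

## 5. Lower Bounds for Every Hypothesis Space

We keep the assumptions of Theorem 3.1. The sample complexity is nondecreasing in $\eta$, so for part (a) it suffices to bound $n^*=n^*(\gamma,0,\epsilon,\delta)$. Fix $h,h'\in\mathcal H$ that agree on an instance $x_+$ and disagree on an instance $x_-$.

### 5.1. Withheld labels

The first term of $n_0$ comes from the usual supervised constructions (Ehrenfeucht et al., 1989; Hanneke et al., 2024), with some labels withheld.

**Lemma 5.1** $n^*\ge c\,(d+\log(1/\delta))/(\kappa\epsilon)$.

**Proof** Let $s=\{y\}$ with probability $\kappa$, and $s=\mathcal Y$ otherwise.

Put mass $2\epsilon$ on $x_-$ and the rest on $x_+$. Choose the target uniformly from $\{h,h'\}$. The label of $x_-$ is never shown with probability $(1-2\kappa\epsilon)^n\ge e^{-4\kappa\epsilon n}$. On that event the learner errs on $x_-$ with probability at least $1/2$. Hence $n^*\ge\log(1/(2\delta))/(4\kappa\epsilon)$, which suffices if $d=1$.

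For $d\ge2$, take a pseudo-cube in $\mathcal H|(x_1,\dots,x_d)$. Choose the target uniformly among its vectors with a fixed first coordinate. Put mass $1-8\epsilon$ on $x_1$ and mass $8\epsilon/(d-1)$ on each other instance.

Suppose $n\le(d-1)/(16\kappa\epsilon)$. For $i\ge2$, the label of $x_i$ remains hidden with probability at least $1/2$, independently of the target. Given the other labels, it is then uniform on at least two values. The fraction $F$ of misclassified instances among $x_2,\dots,x_d$ therefore has mean at least $1/4$. Thus $Pr(F>1/8)\ge1/7>\delta$, and $F>1/8$ implies error above $\epsilon$. So $n^*>(d-1)/(16\kappa\epsilon)$. ∎

### 5.2. Independent distractors

For the second term, we turn a large set of labelings into a hard distribution. Let $\mathbf b=(b_1,\dots,b_m)$ be a vector of positive integers. A nonempty subset of $\mathcal Y^m$ is a *$\mathbf b$-tree* if, for every $i$, each of its prefixes of length $i-1$ extends to exactly $b_i$ prefixes of length $i$. The counting identity in the next proof is a many-label form of order shattering (Anstee, Rónyai, & Sali, 2002).

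**Lemma 5.2** *Every nonempty $W\subseteq\mathcal Y^m$ contains a $\mathbf b$-tree with $\prod_ib_i\ge(|W|/2^m)^{1/2}$.*

**Proof** Let $\mathcal T(W)$ be the set of all $\mathbf b$ for which $W$ contains a $\mathbf b$-tree. We show $|\mathcal T(W)|=|W|$ by induction on $m$, the case $m=0$ being trivial.

Put $W_\ell=\{w':(\ell,w')\in W\}$. Then $(b_1,\mathbf b')\in\mathcal T(W)$ exactly when $\mathbf b'\in\mathcal T(W_\ell)$ for at least $b_1$ labels $\ell$. Consequently

$$|\mathcal T(W)|=\sum_{\mathbf b'}|\{\ell:\mathbf b'\in\mathcal T(W_\ell)\}|=\sum_\ell|\mathcal T(W_\ell)|=|W|.$$

If $P$ is the largest product $\prod_ib_i$ over $\mathcal T(W)$, then $|W|\le P^2\sum_{\mathbf b}\prod_ib_i^{-2}\le P^22^m$. ∎

**Lemma 5.3** *For $0<\gamma<1$,*

$$n^*\ge\frac{\Lambda-8d}{8\tau}\qquad\text{and}\qquad n^*\ge\frac{\Lambda^\circ-8d}{16\epsilon\tau}.$$

**Proof** For the first bound, put $M=\Lambda$ and $p=1$, and let $W$ be a set of $e^M$ labelings of some $(x_1,\dots,x_d)$ by $\mathcal H$. For the second, put $M=\Lambda^\circ$ and $p=2\epsilon$, and take the labelings from a space $\mathcal H_{x_0,\ell_0}$ that attains $\Lambda^\circ$. We may assume $M>8d$.

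By Lemma 5.2, $W$ contains a $\mathbf b$-tree with

$$B:=\sum_i\log b_i\ge(M-d\log2)/2>0.$$

Choose the target labeling $w$ uniformly from this tree. Give $x_i$ mass $p\log(b_i)/B$, and in the second case give $x_0$ the remaining mass. The instances with $b_i\ge2$ are distinct from each other and from $x_0$. Form $s$ from the true label by adding each other label independently with probability $\gamma$.

Since $\epsilon\le p/2$, a classifier $f$ with error at most $\epsilon$ must satisfy

$$Y:=\sum_i\mathbb I(f(x_i)=w_i)\log b_i\ge B/2.$$

Given the earlier coordinates, $w_i$ is uniform on $b_i$ values. For $f$ independent of $w$, this gives $E\,e^Y\le2^d$, and so $Pr(Y\ge B/2)\le2^de^{-B/2}$.

Consider a reference experiment with the same law of $w$ and of the instances, and the same law of $s$ at $x_0$. At every other instance, all $L$ labels enter $s$ independently with probability $\gamma$. In this experiment the learner's output is independent of $w$. The likelihood ratio of the true experiment to the reference experiment is at most $e^{\tau N}$, where $N$ counts the examples not at $x_0$.

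Let $n=n^*$. By Markov's inequality, $Pr(N>2pn)\le1/2$. A successful learner therefore satisfies

$$\frac38\le Pr(Y\ge B/2,\ N\le2pn)\le e^{2pn\tau}\,2^de^{-B/2}.$$

Taking logarithms gives $2pn\tau\ge M/4-\frac54d\log2-\log\frac83\ge M/4-2d$. ∎

**Proof of the lower bounds in Theorem 3.1.** Lemma 5.3 and $1/\tau\le1/\kappa$ give

$$\frac1\tau\left(\Lambda+\frac{\Lambda^\circ}\epsilon\right)\le24\,n^*+\frac{16d}{\kappa\epsilon},$$

and this is trivial at $\gamma=0$. Together with Lemma 5.1, it shows $n_0\le Cn^*$, which completes part (a).

For part (b), choose $\epsilon'$ with $\epsilon<\epsilon'\le\min(\eta/\kappa,1/2)$. Put $\ell=h(x_-)$ and $\ell'=h'(x_-)$. Give the observations

$$(x_-,\{\ell\}),\qquad(x_-,\{\ell'\}),\qquad(x_-,\{\ell,\ell'\})$$

probabilities $\kappa\epsilon'$, $\kappa\epsilon'$ and $\gamma\epsilon'$. Put the remaining mass on $(x_+,\{h(x_+)\})$. Let every singleton contain the true label. For the third observation, let the true label be $\ell$ under $\mathcal D$ and $\ell'$ under $\mathcal D'$.

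Both distributions have ambiguity degree $\gamma$, and $Err_{\mathcal D}(h)=Err_{\mathcal D'}(h')=\kappa\epsilon'\le\eta$. Both are therefore admissible, and they produce identically distributed observations. Error at most $\epsilon$ requires $f(x_-)=\ell$ under $\mathcal D$ and $f(x_-)=\ell'$ under $\mathcal D'$. At any sample size, every learner fails with probability at least $1/2$ under one of them. ∎

## 6. Conclusion and Future Work

We determined the sample complexity of superset label learning up to universal constants, for every nondegenerate hypothesis space and every ambiguity degree. Two simple mechanisms account for all of the difficulty: withholding the label, and adding distractors independently. Noise of order $(1-\gamma)\epsilon$ changes the sample complexity by at most a constant factor when the constant in front is small, and noise above $(1-\gamma)\epsilon$ makes learning impossible.

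Several questions remain. We have not determined the sample complexity for $c(1-\gamma)\epsilon<\eta\le(1-\gamma)\epsilon$. Our constants are large, and the retraining step enumerates exponentially many candidates, so efficient optimal learners for natural hypothesis spaces would be of interest. The optimal sample complexity for the bagged data of Liu and Dietterich (2014) is also left open.
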